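\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\C{{\mathbb C}}
\newcommand\N{{\mathbb N}}
\newcommand\Z{{\mathbb Z}}
\newcommand\PP{{\mathbb P}}
\newcommand\cC{{\mathcal C}}
\newcommand\cR{{\mathcal R}}
\newcommand\cE{{\mathcal E}}
\newcommand\cV{{\mathcal V}}
\newcommand\cK{{\mathcal K}}
\newcommand\fh{{\mathfrak h}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Coburn's Lemma and the Finite Section Method for Stochastic Toeplitz Operators of Arbitrary Bandwidth}
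\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.}
A stochastic Toeplitz operator is a semi-infinite matrix with independent random entries that are identically distributed along each diagonal. Chandler-Wilde and Lindner showed that such an operator is injective or surjective if it is tridiagonal and Fredholm. We prove an almost sure Coburn lemma that needs neither assumption. If the operator is bounded on $\ell^p(\N)$, $1<p<\infty$, and the distribution on its main diagonal has no atoms, then it is almost surely injective or almost surely has dense range. The other diagonals may be infinite in number and have arbitrary distributions. We reach the same conclusion under three alternative hypotheses. One of them covers all nonzero classical Toeplitz operators, and the other two admit purely discrete distributions.
For operators with summable diagonals that satisfy one of these hypotheses we draw two consequences. First, the spectrum is almost surely the union of the essential spectrum, the spectrum of one classical Toeplitz operator, and a set of isolated eigenvalues. For band matrices this needs no condition on the distributions, and the isolated eigenvalues are algebraically simple whenever the main diagonal has no atoms. Second, the finite section method converges in probability if the operator is invertible with positive probability. Examples show that some hypothesis on the distributions is needed, even for Fredholm operators, and that the conclusion need not hold for every pseudoergodic operator.
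\end{quote}

\section{Introduction and Main Results}\label{sec:intro}
Let $\mu_k$, $k\in\Z$, be probability measures on $\C$ with compact supports $U_k$. We study the random matrices
\[
A=(a_{ij})_{i,j\in\Z}\qquad\text{and}\qquad
A_+=\begin{pmatrix}a_{11}&a_{12}&a_{13}&\cdots\\ a_{21}&a_{22}&a_{23}&\cdots\\ a_{31}&a_{32}&a_{33}&\cdots\\ \vdots&\vdots&\vdots&\ddots\end{pmatrix},
\]
whose entries are independent, $a_{ij}$ having distribution $\mu_{i-j}$. In the terminology of \cite{TCE}, $A$ is a {\sl stochastic Laurent} and $A_+$ a {\sl stochastic Toeplitz} matrix. If all $\mu_k$ are point masses then $A_+$ is a classical Toeplitz matrix. Coburn's lemma \cite{Coburn} says that a bounded nonzero Toeplitz operator is injective or has dense range. This is why its spectrum can be read off from the essential spectrum and the Fredholm index.

Chandler-Wilde and Lindner \cite[Theorem 2.2, Corollary 2.3]{CL} found a random counterpart: a pseudoergodic operator $A_+$ that is {\em tridiagonal} and {\em Fredholm} is injective or surjective. The classical lemma has neither restriction. The purpose of this paper is to remove both from the stochastic lemma, in an almost sure sense and under mild conditions on the measures $\mu_k$.

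{\bf Related work.} The spectra of bidiagonal stochastic Toeplitz operators were found by Trefethen, Contedini and Embree \cite{TCE}. Davies \cite{Davies} introduced pseudoergodicity, which makes the study of the essential spectrum a deterministic matter. For three diagonals, Lindner and Roch \cite{LR} computed the Fredholm index and constructed convergent subsequences of finite sections. The closest predecessor of our work is \cite{CL}. The proof there joins a null vector of $A_+$ to a reflected null vector of its transpose. Tridiagonality leaves only one equation to be satisfied at the joint, and Fredholmness forbids the resulting null vector on $\Z$.

Outside the Fredholm setting, Graf and Shapiro \cite{GS} use Lyapunov exponents to count null vectors of block bidiagonal matrices with invertible blocks. In their model one of the two null spaces is trivial by recursion. On the deterministic side, Coburn's lemma is known on $\ell^p$ \cite[Theorem 2.38]{BS} and on abstract Hardy spaces \cite{KS}. We know of no earlier version for random matrices with infinitely many diagonals.

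{\bf Matrix notations.} Throughout, $1<p<\infty$ and $p^{-1}+q^{-1}=1$. Matrices act on $\ell^p$ and their transposes on $\ell^q$. For $J\subset\Z$ we write $P_J$ for the coordinate projection and $B_J=(b_{ij})_{i,j\in J}$ for the compression of $B$, and we put $B_+:=B_\N$ and $B_-:=B_{(-\infty,0]}$. Vectors on $J$ are extended by zero. We set
\[
\alpha(B_+):=\dim\ker B_+,\qquad \beta(B_+):=\dim\ker B_+^\top ,
\]
so that $\beta(B_+)=0$ iff $B_+$ has dense range. For a Fredholm operator, $\alpha-\beta$ is the index.

{\bf Random operators.} Let $M$ be the set of all matrices $B=(b_{ij})_{i,j\in\Z}$ with $b_{ij}\in U_{i-j}$. It is compact in the topology of entrywise convergence, and it is the support of the law $\PP$ of $A$. The shift $\vartheta B:=(b_{i+1,j+1})$ preserves $\PP$ and is ergodic. A measure is {\sl continuous} if it has no atoms. A position $(i,j)$ is {\sl random} if $\mu_{i-j}$ is not a point mass, and $A$ is {\sl banded} if $\mu_k=\delta_0$ for all but finitely many $k$.

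Almost surely (a.s.), $A_+$ is {\sl pseudoergodic}: every $B\in M$ is an entrywise limit of $\vartheta^{n}A$ along some sequence $n\to+\infty$. Our standing assumption is that $A_+$ is a.s.\ bounded on $\ell^p(\N)$. By pseudoergodicity, $M$ is then a bounded set of operators on $\ell^p(\Z)$. The assumption holds, for instance, if $M$ contains a bounded Laurent operator and $\sum_k\operatorname{diam}U_k<\infty$. In Sections \ref{sec:spec} and \ref{sec:FSM} we assume more, namely that the diagonals are summable:
\begin{equation}\label{eq:W}
\sum_{k\in\Z}\ \max_{u\in U_k}|u|\ <\ \infty .
\end{equation}

The existence of a vector that is annihilated by countably many rows and coordinates, but not by a further one, is a Borel event. Indeed, by Hahn--Banach it says that an element of $\ell^q$ has positive distance from the span of countably many others. Events that assert the existence of a spectral parameter are projections of Borel sets, so they are measurable once $\PP$ is completed. This covers the measurability questions below.

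{\bf Limit operators.} Under \eqref{eq:W} all our operators are band-dominated. The limit operators of $B_+$ are the entrywise limits of $\vartheta^nB$ along sequences $n\to+\infty$. We need the following facts \cite{RRS,RRR,LSe}, which are collected in \cite[Lemma 1.1]{CL}.

\begin{lemma}\label{lem:limop}
A band-dominated operator $B_+$ on $\ell^p(\N)$ is Fredholm iff all its limit operators $C$ are invertible. In that case the inverses $C^{-1}$ are uniformly bounded, and each $C_+$ is Fredholm with the same index as $B_+$.
\end{lemma}

Put $\Sigma:=\bigcup_{B\in M}\spec B$ and fix any $T\in M$ with constant diagonals. Under \eqref{eq:W}, the lemma shows that $\Sigma$ is a.s.\ the essential spectrum of $A_+$. For $\lambda\notin\Sigma$ it shows that $\sup_{B\in M}\|(B-\lambda)^{-1}\|<\infty$, and that all $B_+-\lambda$ with $B\in M$ are Fredholm with a common index $\kappa(\lambda)$. By the classical Coburn lemma, such a $\lambda$ lies in $\spec T_+$ iff $\kappa(\lambda)\ne0$.

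{\bf Main results.} Theorem \ref{thm:main} states that $\alpha(A_+)=0$ a.s.\ or $\beta(A_+)=0$ a.s., provided that $A$ is not the zero matrix and one of the following holds:
\begin{itemize}\itemsep0mm
\item[(H1)] $\mu_k$ and $\mu_{-l}$ are continuous for some $k,l\ge0$ (for example, $\mu_0$ is continuous);
\item[(H2)] every $\mu_k$ is either continuous or a point mass;
\item[(H3)] $\limsup_{|k|\to\infty}\ \max_{z\in\C}\mu_k(\{z\})<1$;
\item[(H4)] $A$ is banded, and a.s.\ neither $A_+$ nor $A_+^\top$ has a nonzero null vector of finite support.
\end{itemize}
There is no Fredholm assumption, and in the first three cases there is no restriction on the bandwidth. Case (H2) contains the classical lemma. If $A$ is banded, with arbitrary distributions, then (H4) holds for $A-\lambda$ for all but countably many $\lambda$.

In Section \ref{sec:spec} we assume \eqref{eq:W}, and that (H1), (H2) or (H3) holds or $A$ is banded. We show that a.s.
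\[
\spec A_+\ =\ \Sigma\ \cup\ \spec T_+\ \cup\ \Lambda ,
\]
where the set $\Lambda$ of those $\lambda\notin\Sigma$ at which $A_+-\lambda$ is neither injective nor surjective has no accumulation point outside $\Sigma$. If $\mu_0$ is continuous then $\Lambda$ consists of algebraically simple isolated eigenvalues. In Section \ref{sec:FSM} we show, under \eqref{eq:W} and the hypotheses of Theorem \ref{thm:main}, that the finite section method converges in probability if $A_+$ is invertible with positive probability.

The tridiagonal theorem of \cite{CL} holds for {\em every} pseudoergodic operator, and in that case $\Lambda$ is empty. We do not recover this sure statement, and Example \ref{ex:sharp} shows that it is false in our generality. The same example shows that the two-sidedness in (H1) and (H3) cannot be dropped, even for Fredholm operators.

{\bf Main techniques.} We follow the null space of $A_{[n,\infty)}$ as $n$ varies. Under (H1) or (H3), deleting suitable rows and columns cannot shrink it. Stationarity then shows that it cannot grow either, if the alternative fails. This allows us to replace finitely many random entries by generic complex numbers, and Kolmogorov's zero-one law finishes the proof. Since the null spaces may have infinite dimension, we compare them by relative dimension.

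Several ingredients are borrowed. The map $\sigma$ in Lemma \ref{lem:transport} is a version of the permutation in the Bruhat decomposition, studied for infinite matrices in \cite{LSt}, and the counting in that lemma is the mass transport principle \cite[Chapter 8]{LP}. The argument for (H4) is in the tradition of Furstenberg \cite{Fu} and Goldsheid and Margulis \cite{GM}. Proving simplicity of eigenvalues by varying one diagonal entry is familiar from the selfadjoint Anderson model \cite{Simon}.

\section{The Stochastic Coburn Lemma}\label{sec:coburn}

\begin{theorem}\label{thm:main}
Let $A_+$ be a.s.\ bounded on $\ell^p(\N)$, and suppose that not all $\mu_k$ equal $\delta_0$. If one of {\rm (H1)--(H4)} holds, then $\alpha(A_+)=0$ almost surely or $\beta(A_+)=0$ almost surely.
\end{theorem}

Condition (H3) holds, for example, if $a_{ij}=\pm c_{i-j}$ with fair signs and a summable sequence of nonzero numbers $c_k$. Condition (H4) holds if the two outermost diagonals of a band matrix a.s.\ have no zero entries and the main diagonal lies between them, or is one of them. Some hypothesis is needed: a diagonal matrix with random entries $0$ and $1$ has $\alpha=\beta=\infty$. Each of (H1)--(H4) passes from $A$ to $A^\top$, so the lemmas below also apply to $A^\top$ on $\ell^q$.

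\subsection{Null spaces on half-lines}
We now prepare the proof. For a matrix $B$ that is bounded on $\ell^p(\Z)$, let
\[
K_n(B):=\{x\in\ell^p(\Z):\ x_j=0\text{ for }j<n,\ \ (Bx)_i=0\text{ for }i\ge n\}
\]
be the null space of $B_{[n,\infty)}$, and write $K_n:=K_n(A)$. We consider two properties of $B$:
\[
\cC_n:\ \text{some }x\in K_n(B)\text{ has }x_n\ne0;\qquad
\cR_n:\ \text{some }x\in K_{n+1}(B)\text{ has }(Bx)_n\ne0 .
\]
The same properties of $B^\top$ are denoted by $\cC_n^\top$ and $\cR_n^\top$. We also regard these as events, whose probabilities do not depend on $n$. Looking at the first nonzero entry of a null vector, we see that
\begin{equation}\label{eq:first}
\PP(\alpha(A_+)>0)>0\ \Rightarrow\ \PP(\cC_0)>0,\qquad
\PP(\beta(A_+)>0)>0\ \Rightarrow\ \PP(\cC_0^\top)>0 .
\end{equation}

If a subspace $Z_0$ has finite codimension in both $K$ and $L$, put $[K:L]:=\dim(K/Z_0)-\dim(L/Z_0)$. This {\sl relative dimension} does not depend on $Z_0$, and $[K:L]+[L:L']=[K:L']$. The space $K_n\cap K_{n+1}$ is cut out of $K_n$ by the equation $x_n=0$, and out of $K_{n+1}$ by $(Ax)_n=0$. Therefore $[K_n:K_{n+1}]=1_{\cC_n}-1_{\cR_n}$, and
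\begin{equation}\label{eq:mean}
\mathbb E\,[K_1:K_{N+1}]\ =\ N\big(\PP(\cC_0)-\PP(\cR_0)\big),\qquad N\in\N .
\end{equation}

\begin{lemma}\label{lem:excl}
No bounded matrix $B$ has both properties $\cR_n$ and $\cC_n^\top$.
\end{lemma}
\begin{proof}
For $x\in K_{n+1}(B)$ and $y\in K_n(B^\top)$ we have $y_n(Bx)_n=y^\top Bx=(B^\top y)^\top x=0$.
\end{proof}

Let $F$ be a finite set of random positions. For $t\in\C^F$, let $B^t$ be the matrix obtained from $B$ by putting $t_{ij}$ at each position $(i,j)\in F$. We do not require that $B^t\in M$.

\begin{lemma}\label{lem:finite}
Given $B\in M$, $F$ and $n$, there is a finite matrix $\Phi(t)$ whose minors are affine in each variable $t_{ij}$ separately and for which
\[
[K_n(B^s):K_n(B^t)]\ =\ \rank\Phi(t)-\rank\Phi(s),\qquad s,t\in\C^F .
\]
For each of $\cC_n$ and $\cR_{n-1}$ there is a row vector, polynomial in $t$, such that $B^t$ has the property iff appending this row to $\Phi(t)$ increases the rank.
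\end{lemma}
\begin{proof}
Take $m>|n|$ with $F\subset[-m,m]^2$ and put
\begin{align*}
Z&:=\{x\in\ell^p(\Z):\ x_j=0\text{ for }j<n,\ \ (Bx)_i=0\text{ for }i>m\},\\
Z_0&:=\{x\in Z:\ x_j=0\text{ for }j\le m,\ \ (Bx)_i=0\text{ for }n-1\le i\le m\}.
\end{align*}
Neither space changes if $B$ is replaced by $B^t$, and $Z/Z_0$ has finite dimension. Let $\Phi(t)$ be the matrix of $x\mapsto((B^tx)_i)_{n\le i\le m}$ in a fixed basis of $Z/Z_0$. Its kernel is $K_n(B^t)/Z_0$. Each variable enters at most one row, and does so affinely. The two additional rows are $x\mapsto x_n$ and $x\mapsto(B^tx)_{n-1}$.
\end{proof}

Call $B\in M$ {\sl regular} if, for all $F$ and $n$, the actual entries of $B$ maximise $\rank\Phi(t)$. Equivalently, $[K_n(B^t):K_n(B)]\ge0$ for all $F$, $n$ and $t$. Call the random matrix $A$ {\sl balanced} if $[K_1:K_{N+1}]=0$ a.s.\ for some fixed $N\in\N$.

Let $F_m$ be the set of random positions in $[-m,m]^2$. If $\cE$ is one of the properties $\cC_n,\cR_n,\cC_n^\top,\cR_n^\top$, let $\cE^*$ be the event that, for all sufficiently large $m$, the matrix $A^t$ has property $\cE$ for Lebesgue almost all $t\in\C^{F_m}$. This event is unaffected by changing finitely many entries of $A$. By Kolmogorov's zero-one law,
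\begin{equation}\label{eq:01}
\PP(\cE^*)\in\{0,1\}.
\end{equation}

\begin{proposition}\label{prop:balanced}
If $A$ and $A^\top$ are both balanced, then $\alpha(A_+)=0$ a.s.\ or $\beta(A_+)=0$ a.s.
\end{proposition}
\begin{proof}
We first show that $A$ is a.s.\ regular. Fix $F$ and $n$, and choose $l\in\N$ so large that $A_{[n+lN,\infty)}$ involves no position of $F$. By stationarity and additivity, $[K_n:K_{n+lN}]=0$ a.s. Condition on the entries outside $F$. By Lemma \ref{lem:finite}, $\rank\Phi(t)$ equals a constant $r$ for almost all $t$ with respect to the law of the entries in $F$. So every minor of order $r+1$ vanishes on $\prod_{(i,j)\in F}U_{i-j}$. Each factor has at least two points and the minor is affine in each variable, so it vanishes identically. Hence $r$ is the maximal rank, as claimed. In the same way $A^\top$ is a.s.\ regular.

Suppose that $A$ is regular and has property $\cR_0$. Apply Lemma \ref{lem:finite} with $n=1$ and $F=F_m$, and let $r$ be the maximal rank of $\Phi(t)$. The augmented matrix has rank $r+1$ at the actual entries, and hence at Lebesgue almost every $t$. Thus $\cR_0\subset\cR_0^*$ up to a null set. Likewise $\cC_0^\top\subset(\cC_0^\top)^*$ up to a null set.

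Now suppose that the conclusion fails. By \eqref{eq:first} and \eqref{eq:mean}, $\PP(\cR_0)=\PP(\cC_0)>0$ and $\PP(\cC_0^\top)>0$. By \eqref{eq:01}, both $\cR_0^*$ and $(\cC_0^\top)^*$ hold a.s. Then some $A^t$ has both properties $\cR_0$ and $\cC_0^\top$, which contradicts Lemma \ref{lem:excl}.
\end{proof}

\subsection{Matrices with infinitely many diagonals}
The next two lemmas are inequalities in opposite directions. The first holds for all distributions.

\begin{lemma}\label{lem:transport}
If $\PP(\beta(A_+)>0)>0$ then $\PP(\cR_0)\le\PP(\cC_0)$.
\end{lemma}
\begin{proof}
Let $\sigma(i)\in\Z\cup\{\pm\infty\}$ be the supremum of all $j$ for which there is an $x\in\ell^p(\Z)$, supported in $[j,\infty)$, such that the last nonzero entry of $Ax$ is at position $i$. Then $\cR_i=\{\sigma(i)>i\}$.

The event $\{\sigma(0)\ge j\}$ depends only on the columns with index at least $j$. So $\{\sigma(0)=+\infty\}$ has probability $0$ or $1$. It is disjoint from $\cC_0^\top$ by Lemma \ref{lem:excl}, and $\PP(\cC_0^\top)>0$ by \eqref{eq:first}. Hence a.s.\ $\sigma(i)<+\infty$ for all $i$.

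If $\sigma(i)=j\in\Z$, then a vector $x$ that attains the supremum has $x_j\ne0$. In particular, $\sigma(i)=0$ with $i<0$ implies $\cC_0$. Moreover, $\sigma$ takes each finite value at most once. For if $\sigma(i)=\sigma(i')=j$ with $i<i'$, attained by $x$ and $x'$, then $x'-(x'_j/x_j)x$ shows that $\sigma(i')>j$. By stationarity,
\[
\PP(\cR_0)=\sum_{k\ge1}\PP(\sigma(0)=k)=\sum_{k\ge1}\PP(\sigma(-k)=0)\le\PP(\cC_0).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mono}
If {\rm (H1)} or {\rm (H3)} holds, then there is an $N\in\N$ with $[K_1:K_{N+1}]\le0$ a.s.
\end{lemma}
\begin{proof}
Put $Z:=\{x\in\ell^p(\N):(Ax)_i=0\text{ for }i>N\}$ and $Z_0:=K_1\cap K_{N+1}$. These spaces do not depend on the entries in $[1,N]^2$. On the finite-dimensional space $Z/Z_0$ consider the maps
\[
\Xi x:=(x_j)_{j=1}^N,\qquad \Phi x:=((Ax)_i)_{i=1}^N .
\]
Their kernels are $K_{N+1}/Z_0$ and $K_1/Z_0$. So we have to show that $\rank\Phi\ge\rank\Xi$ a.s.

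{\bf Case (H1).} If $\mu_0$ is continuous, take $N=1$ and $\tau(1):=1$. Otherwise $k,l\ge1$, and we take $N=k+l$, with $\tau(j):=j+k$ for $j\le l$ and $\tau(j):=j-l$ for $j>l$. Then $\tau$ permutes $\{1,\dots,N\}$, and the entries $t_j:=a_{\tau(j),j}$ have continuous distributions. Condition on all other entries. Row $\tau(j)$ of $\Phi$ is $t_j$ times row $j$ of $\Xi$, plus a fixed row. Take a nonzero minor of $\Xi$ of maximal order, with row set $J$. Up to sign it is the coefficient of $\prod_{j\in J}t_j$ in the minor of $\Phi$ with rows $\tau(J)$ and the same columns. The latter is therefore a nonzero polynomial in $t$, and a.s.\ it does not vanish.

{\bf Case (H3).} Take $N=1$. Choose $\theta<1$ and $k_0\in\N$ such that all atoms of $\mu_k$ have mass at most $\theta$ when $|k|\ge k_0$.

A.s., $Z$ contains no nonzero vector of finite support. To see this, fix $L$ and reveal the rows $i\ge L+k_0$ in turn. As long as the revealed rows have a nontrivial common null space in $\C^{L}$, the next row lowers its dimension with conditional probability at least $1-\theta$.

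Now condition on all rows except row $1$. If $\Xi\ne0$, fix $x\in Z$ with $x_1\ne0$. Then $(Ax)_1=\sum_j a_{1j}x_j$ is a convergent series of independent terms, infinitely many of which have no atom heavier than $\theta$. Such a sum has no atoms \cite{Levy}. Indeed, every remainder of the series has atoms of mass at most $\theta$. So the conditional probability of $(Ax)_1=0$, given the first $m$ terms, is at most $\theta$. As $m\to\infty$ this converges a.s.\ to the indicator of the event, which is therefore null. Hence $\Phi\ne0$ a.s.
\end{proof}

\subsection{Band matrices}
For band matrices we obtain balance in a different way, which allows atoms on every diagonal, including atoms at zero on the outermost ones.

\begin{proposition}\label{prop:band}
If {\rm (H4)} holds, then $\alpha(A_+)$ is a.s.\ equal to a finite constant. In particular, $A$ is balanced.
\end{proposition}
\begin{proof}
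Let $r$ and $-s$ be the largest and the smallest $k$ with $\mu_k\ne\delta_0$. By (H4) the first row and column of $A_+$ are nonzero, so $r,s\ge0$. If $d:=r+s$ is zero then $A_+$ is diagonal and injective, so let $d\ge1$. Put $g:=\gcd\{r-k:\mu_k\ne\delta_0\}$. Sorting rows and columns by their residues modulo $g$ splits $A_+$ into a direct sum of $g$ stochastic Toeplitz matrices. Each of them satisfies (H4) and has greatest common divisor $1$. We may therefore assume that $g=1$.

{\bf Step 1: cutting at $n$.} For $n\ge0$ put $w_n(x):=(x_{n-r+1},\dots,x_{n+s})\in\C^d$. These are the unknowns shared by the rows $i\le n$ and the rows $i>n$. Let $H_n\subset\C^{n+s}$ be the solution space of the first $n$ equations of $A_+x=0$. By (H4) for $A_+^\top$, $\dim H_n=s$. By (H4) for $A_+$, the map $w_n$ is injective on $H_n$. So $L_n:=w_n(H_n)$ belongs to the Grassmannian $\mathcal G$ of $s$-dimensional subspaces of $\C^d$. It depends only on rows $1,\dots,n$, and $L_0$ is deterministic. The space
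\[
E_n:=\{w_n(x):\ x\in\ell^p(\Z),\ (Ax)_i=0\text{ for }i>n\}
\]
depends only on the rows $i>n$, and its law $\nu$ does not depend on $n$.

The map $w_n:K_1\to L_n\cap E_n$ is onto. A vector in its kernel vanishes at all $j\le n+s$, so it is a null vector of $A$ supported on a right half-line. If nonzero vectors of this kind existed with positive probability, then by ergodicity there would a.s.\ be $s+1$ of them whose first nonzero entries are at distinct points of $\N$. This contradicts $\dim H_m=s$ for large $m$. Hence a.s.
\[
\alpha(A_+)=\dim(L_n\cap E_n)\le s,\qquad n\ge0 .
\]

{\bf Step 2: a gap.} Fix $k\ge1$ with $\PP(\alpha(A_+)\ge k)>0$. For $L\in\mathcal G$ put $f(L):=\nu\{E:\dim(L\cap E)\ge k\}$, and let $\cV:=\{L:f(L)=1\}$. Our aim is to show that $L_0\in\cV$, which means that $\alpha(A_+)\ge k$ a.s. The set $\cV$ is Zariski closed, being the intersection of the sets $\{L:\dim(L\cap E)\ge k\}$ over $E\in\operatorname{supp}\nu$.

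Let $\hat E\in\bigwedge\C^d$ be the wedge product of a basis of $E$. Then $\dim(L\cap E)\ge k$ iff $\hat E$ lies in the linear space $W_L:=\{\xi:\xi\wedge\bigwedge^{s-k+1}L=0\}$. It follows that $\sup_{L\notin\cV}f(L)<1$. Otherwise choose $L^{(i)}\notin\cV$ with $f(L^{(i)})\ge1-2^{-i}$. The subspaces $\bigcap_{i\ge j}W_{L^{(i)}}$ increase with $j$, so they stabilise, and their measures tend to $1$. Thus $L^{(j)}\in\cV$ for large $j$, a contradiction.

Now $f(L_n)$ is the conditional probability of $\alpha(A_+)\ge k$ given rows $1,\dots,n$, and it converges a.s.\ to the indicator of this event. So there is an $n$ with
\begin{equation}\label{eq:hit}
\PP(L_n\in\cV)>0 .
\end{equation}

{\bf Step 3: invariance.} Let $\mathcal A$ be the complex affine hull of $U_r\times\dots\times U_{-s}$. For a row $c=(c_r,\dots,c_{-s})\in\mathcal A$ with $c_rc_{-s}\ne0$, let $C(c)\in GL_d(\C)$ be the companion matrix that maps $w_0(x)$ to $w_1(x)$ when $\sum_jc_jx_{1-j}=0$. We claim that $C(c)\cV=\cV$.

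For $z\in\C^{d+1}$ let $z'$ and $z''$ be its first and its last $d$ coordinates. Let $L\in\cV$ and put $Q:=\{z:z'\in L,\ z''\in E_1\}$. If $c$ is row $1$ of $A$, then $z\mapsto z'$ maps $\{z\in Q:c\cdot z=0\}$ onto $L\cap E_0$. So a.s.
\begin{equation}\label{eq:Q}
\dim\{z\in Q:\ c\cdot z=0\}\ \ge\ k .
\end{equation}
For fixed $E_1$, the rows $c$ satisfying \eqref{eq:Q} form a linear space or the empty set. Since row $1$ is independent of $E_1$, it follows that for almost every $E_1$ the inequality holds for all $c\in\mathcal A$. If $c_rc_{-s}\ne0$, it says that $\dim(C(c)L\cap E_1)\ge k$. Thus $C(c)\cV\subset\cV$. The decreasing chain of Zariski closed sets $C(c)^j\cV$ stabilises, and this gives equality.

If neither $\mu_r$ nor $\mu_{-s}$ has an atom at $0$, then a.s.\ $L_n$ is the image of $L_0$ under a product of such matrices. So \eqref{eq:hit} gives $L_0\in\cV$.

{\bf Step 4: an atom at zero.} In the remaining case one of the outermost diagonals is random. Choose $c\in\mathcal A$ with $c_j\ne0$ whenever $\mu_j\ne\delta_0$, and put $C:=C(c)$. Rescaling $c_{-s}$ rescales the last row of $C$, and rescaling $c_r$ rescales its first column. By Step 3, the algebraic group $\{h\in GL_d(\C):h\cV=\cV\}$ contains $C$ and all $I+(\zeta-1)ee^\top$ with $\zeta\ne0$, where $e=e_d$ or $e=e_1$, respectively. So its Lie algebra $\fh$ contains $\Pi_j:=C^jee^\top C^{-j}$ for all $j\in\Z$.

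The numbers $\gamma_l:=e^\top C^le$ solve the recurrence $\sum_jc_j\gamma_{l-j}=0$, and $\gamma_0=1$ has $d-1$ consecutive zeros next to it. So $(\gamma_{j-i})_{i,j=1}^d$ is unit triangular, and both the vectors $C^je$ and the rows $e^\top C^{-j}$ span. Further,
\[
\sum_{l\ge0}\gamma_lz^l=\frac{c_{-s}}{\sum_jc_jz^{s+j}}\quad(e=e_d),\qquad\quad
\sum_{l\ge0}\gamma_{-l}z^l=\frac{c_r}{\sum_jc_jz^{r-j}}\quad(e=e_1).
\]
As $g=1$, the set $\{l:\gamma_l\ne0\}$ has greatest common divisor $1$. It is unbounded in both directions, because $\gamma$ cannot have $d$ consecutive zeros. Hence it generates $\Z$ as a semigroup. A nonzero $\fh$-invariant subspace contains some $C^je$, and then it contains $\Pi_{j-l}C^je=\gamma_lC^{j-l}e$ for every $l$. So it contains all $C^je$, and $\fh$ acts irreducibly.

An irreducible Lie algebra containing $\Pi_0=ee^\top$ is all of $\mathfrak{gl}_d$. This is a lemma of Kostant (see \cite[Chapter 1]{Katz}), and here is the short proof. Decompose $\fh=\fh_{-1}\oplus\fh_0\oplus\fh_1$ into eigenspaces of $\operatorname{ad}\Pi_0$. The space $\C e+\fh_{-1}e$ is $\fh$-invariant, so it equals $\C^d$. Therefore $\fh_{-1}=(I-\Pi_0)\mathfrak{gl}_d\Pi_0$, and by transposition $\fh_1=\Pi_0\mathfrak{gl}_d(I-\Pi_0)$. Together with $\Pi_0$ these generate $\mathfrak{gl}_d$.

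So $\cV$ is invariant under $GL_d(\C)$. It is nonempty by \eqref{eq:hit}, hence equal to $\mathcal G$, and again $L_0\in\cV$.
\end{proof}

\subsection{Proof of the theorem}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $\alpha(A_+)>0$ with positive probability and that $\beta(A_+)>0$ with positive probability.

Under (H1) or (H3), Lemma \ref{lem:mono} gives $[K_1:K_{N+1}]\le0$ a.s. By \eqref{eq:mean} and Lemma \ref{lem:transport} this variable has nonnegative mean, so $A$ is balanced. The same argument applies to $A^\top$. Under (H4), both are balanced by Proposition \ref{prop:band}. In all three cases we contradict Proposition \ref{prop:balanced}.

Now assume (H2). If no position is random, the assertion is the classical lemma \cite[Theorem 2.38]{BS}, so let $(i,j)\in\N^2$ be a random position. In Lemma \ref{lem:finite}, the ranks of $\Phi(t)$ and of the augmented matrices are maximal outside a proper algebraic subset of $\C^F$. Such a set is null for Lebesgue measure and for every product of continuous measures. So $A$ is a.s.\ regular, and each event $\cE$ in \eqref{eq:01} coincides a.s.\ with $\cE^*$. By \eqref{eq:first}, a.s.\ all $\cC_n$ and $\cC_n^\top$ hold. By Lemma \ref{lem:excl}, all $\cR_n$ and $\cR_n^\top$ then fail.

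It follows that $Ax=0$ for all $x\in K_n$, since a last nonzero entry of $Ax$ at position $m$ would give $\cR_m$. The same holds for $A^\top$. So $\cC_j$ and $\cC_i^\top$ provide $x\in K_1(A)$ with $x_j\ne0$ and $y\in K_1(A^\top)$ with $y_i\ne0$. Put $A':=A+e_ie_j^\top$. Every $z\in K_1(A')$ satisfies $0=y^\top A'z=y_iz_j$. Hence $K_1(A')=\{z\in K_1(A):z_j=0\}$, which does not contain $x$. Thus $[K_1(A'):K_1(A)]=-1$, contradicting regularity.
\end{proof}

\begin{corollary}\label{cor:band}
Let $A$ be banded, with arbitrary distributions $\mu_k$. For every $\lambda$ outside a countable set, $\alpha(A_+-\lambda)=0$ a.s.\ or $\beta(A_+-\lambda)=0$ a.s.
\end{corollary}
\begin{proof}
If (H4) fails for $A-\lambda$, then $\PP(\lambda\in\spec A_{[1,n]})>0$ for some $n$. For each $n$ the sum of these probabilities over any set of values $\lambda$ is at most $n$.
\end{proof}

\section{Spectra of Stochastic Toeplitz Operators}\label{sec:spec}
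From now on we assume \eqref{eq:W}, and we use $\Sigma$, $T$ and $\kappa$ from Section \ref{sec:intro}. Theorem \ref{thm:main} concerns one spectral parameter at a time. To describe the spectrum we have to control the random set
\[
\Lambda:=\{\lambda\in\C\setminus\Sigma:\ A_+-\lambda\text{ is neither injective nor surjective}\}.
\]

\begin{theorem}\label{thm:spec}
Assume \eqref{eq:W}, and suppose that {\rm (H1)}, {\rm (H2)} or {\rm (H3)} holds or that $A$ is banded.

{\bf a)} Almost surely, $\spec A_+=\Sigma\cup\spec T_+\cup\Lambda$, and $\Lambda$ has no accumulation point outside $\Sigma$.

{\bf b)} If $\mu_0$ is continuous then, almost surely, every point of $\Lambda$ lies outside $\spec T_+$ and is an isolated eigenvalue of $A_+$ of algebraic multiplicity one.
\end{theorem}

We will use the analytic Fredholm theorem \cite[Section XI.8]{GGK}. For a holomorphic family of Fredholm operators on a domain $\Omega$, it says that $\alpha$ and $\beta$ take their minimal values outside a set with no accumulation point in $\Omega$. If one member is invertible, then the inverse is meromorphic with principal parts of finite rank. The proof of b) also needs two lemmas.

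\begin{lemma}\label{lem:open}
Let $0\notin\Sigma$. There are constants $c$ and $L$ such that
\begin{equation}\label{eq:apriori}
\|x\|\ \le\ c\,\big(\|B_Jx\|+\|P_{\partial J}x\|\big)
\end{equation}
for all $B\in M$, all intervals $J$ and all $x\in\ell^p(J)$, where $\partial J:=\{j\in J:\operatorname{dist}(j,\Z\setminus J)\le L\}$. If $B_+$ is injective, then the operators $B'_+$ are uniformly bounded below for $B'$ in a neighbourhood of $B$ in $M$. If $B_+$ is surjective, then so is $B'_+$ for $B'$ in a neighbourhood of $B$.
\end{lemma}
\begin{proof}
With $c_0:=\sup_{B\in M}\|B^{-1}\|$ we have $\|x\|\le c_0\|B_Jx\|+c_0\|(I-P_J)Bx\|$. The last norm is at most $\|B\|\,\|P_{\partial J}x\|+\eps_L\|x\|$, where $\eps_L$ is the part of the sum \eqref{eq:W} with $|k|>L$. Choosing $L$ with $c_0\eps_L\le1/2$ gives \eqref{eq:apriori}.

Suppose that $B^{(k)}\to B$ in $M$ and $B^{(k)}_+x^{(k)}\to0$ with $\|x^{(k)}\|=1$. A subsequence of $x^{(k)}$ converges entrywise to some $x\in\ell^p(\N)$. Then $x\ne0$ by \eqref{eq:apriori}, and $B_+x=0$ by \eqref{eq:W}. This proves the second assertion, and the third follows by transposition.
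\end{proof}

\begin{lemma}\label{lem:support}
If $\mu_0$ is continuous, $0\notin\Sigma$ and $\kappa(0)>0$, then a.s.\ $\cR_n$ holds for all $n$.
\end{lemma}
\begin{proof}
By Theorem \ref{thm:main}, a.s.\ every $A_{[n,\infty)}$ is surjective and $\dim K_n=\kappa(0)$. So $\cR_n$ and $\cC_n$ coincide a.s., and it suffices to prove $\cC_1$. Put
\[
X_n:=\{j:\ x_j\ne0\text{ for some }x\in K_n\},\qquad X:=X_1,\qquad Y:=\N\setminus X .
\]
We show that a.s.\ $Y=\varnothing$.

{\bf Step 1:} $X_{n+1}\subset X_n$ a.s. Condition on all entries except $a_{nn}$, and let $z\in K_{n+1}$ have $z_j\ne0$. If $(Az)_n=0$ then $z\in K_n$. Otherwise choose $x$, supported in $[n,\infty)$, with $x_n=1$ and $(Ax)_i=0$ for $i>n$. Subtracting a multiple of $z$, we arrange that $x_j=0$. Then $(Az)_nx-(Ax)_nz$ lies in $K_n$, and its $j$th entry is nonzero for all but one value of $a_{nn}$.

{\bf Step 2:} $X$ a.s.\ contains arbitrarily long intervals. Deleting the first column of $T_+$ leaves a Toeplitz operator of index $\kappa(0)-1\ge0$, which is surjective by Coburn's lemma. Apply Lemma \ref{lem:open} to the family of matrices $(b_{i,j+1})$ with $B\in M$. It shows that, for $B$ near $T$, the first column of $B_+$ is in the range of the remaining columns. That is, $B$ has property $\cC_1$. By pseudoergodicity, $A$ has property $\cC_n$ for all $n$ in arbitrarily long intervals of $\N$. For these $n$ we have $n\in X_n\subset X$.

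{\bf Step 3.} Let $R$ be a bounded right inverse of $A_+$. We claim that a.s.\ $R_{ji}=0$ for all $j\in Y$ and $i\in X$. For such $i$ and $j$, choose $x\in K_1$ with $x_i=1$, and then $u$ with $A_+u=e_i$ and $u_i=0$. Since $u-Re_i\in K_1$, we have $u_j=R_{ji}$. The vector $x-\zeta u$ is a null vector of $A_++\zeta e_ie_i^\top$, and its $j$th entry is $-\zeta R_{ji}$. So if $R_{ji}\ne0$ then, the other entries being fixed, the actual value of $a_{ii}$ is the only one for which $j\in Y$. This has probability zero.

{\bf Step 4.} The range of $RA_+-I$ lies in $K_1$, so $P_YRA_+=P_Y$. With Step 3 this gives
\[
R_YA_Y=I,\qquad R_Y\,P_YAP_X=0 .
\]
In particular $A_Y$ is bounded below. Let $n_k\to\infty$ be midpoints of longer and longer intervals in $X$, and let $Q_k$ be the projection onto $Y\cap[1,n_k]$. By \eqref{eq:W}, $\|(I-Q_k)A_YQ_k\|\to0$. So for large $k$ the finite matrices $Q_kA_YQ_k$ have uniformly bounded inverses, and $A_Y(Q_kA_YQ_k)^{-1}Q_kb\to b$ for every $b\in\ell^p(Y)$. Hence $A_Y$ is invertible, so is $R_Y$, and $P_YAP_X=0$.

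There is a $k\ge1$ with $0\notin U_{-k}$. Otherwise $M$ would contain a lower triangular Laurent matrix, whose compression to $\N$ is injective and cannot have positive index. Since $a_{j,j+k}\ne0$ for all $j$, the identity $P_YAP_X=0$ gives $Y+k\subset Y$. By Step 2, $Y$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
{\bf a)} For $\lambda\notin\Sigma\cup\Lambda$, the operator $A_+-\lambda$ is invertible iff $\kappa(\lambda)=0$. This gives the formula. Each of the countably many components of $\C\setminus\Sigma$ contains a point that a.s.\ is not in $\Lambda$, by Theorem \ref{thm:main} or Corollary \ref{cor:band}. Now apply the analytic Fredholm theorem.

{\bf b)} Fix a component $\Omega$ of $\C\setminus\Sigma$. After transposing we may assume that the index $\kappa$ on $\Omega$ is nonnegative. Let $\Lambda_n$ be the set of $\lambda\in\Omega$ for which $A_{[n,\infty)}-\lambda$ is not surjective, so that $\Lambda_1=\Lambda\cap\Omega$. By a), each $\Lambda_n$ is a.s.\ discrete in $\Omega$. For every $\lambda\in\Omega$ the operator $T_+-\lambda$ is surjective. So Lemma \ref{lem:open} and pseudoergodicity give, a.s.,
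\begin{equation}\label{eq:empty}
\bigcap_{n\ge1}\Lambda_n=\varnothing .
\end{equation}
In both cases below we fix $n$ and condition on all entries except $a_{nn}$.

{\bf Case 1:} $\kappa>0$. Let $\tilde A(\lambda)$ be $A_{[n,\infty)}-\lambda$ without its first column. It is Fredholm and does not involve $a_{nn}$. At a fixed $\lambda_0\in\Omega$ it is a.s.\ surjective, because $\lambda_0\notin\Lambda_{n+1}$ and $A-\lambda_0$ has property $\cR_n$ by Lemma \ref{lem:support}. So $\tilde A(\lambda)$ is surjective outside a countable set $\Delta\subset\Omega$, and $\Lambda_n\subset\Delta$.

For $\lambda\in\Delta\setminus\Lambda_{n+1}$ choose $x$, supported in $[n,\infty)$, with $x_n=1$ and $((A-\lambda)x)_i=0$ for $i>n$. For all but one value of $a_{nn}$ we have $((A-\lambda)x)_n\ne0$, and then $\lambda\notin\Lambda_n$. Hence $\Lambda_n\subset\Lambda_{n+1}$ a.s., and $\Lambda_1=\varnothing$ by \eqref{eq:empty}.

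{\bf Case 2:} $\kappa=0$. Now $\Lambda_n$ consists of isolated eigenvalues of $A_{[n,\infty)}$. Let $\mult_n(\lambda)$ be their algebraic multiplicity, with value $0$ off $\Lambda_n$. The Schur complement of $A_{[n+1,\infty)}-\lambda$ in $A_{[n,\infty)}-\lambda$ has the form $a_{nn}-m(\lambda)$, where $m$ is meromorphic on $\Omega$ and does not depend on $a_{nn}$. The Weinstein--Aronszajn formula \cite[Theorem IV.6.2]{Kato} says that the order of a finite rank perturbation determinant at $\lambda$ is the change in algebraic multiplicity. Applied to $A_{[n,\infty)}$ and $z_0\oplus A_{[n+1,\infty)}$ with $z_0\notin\Omega$, it gives
\[
\mult_n(\lambda)=\mult_{n+1}(\lambda)+\ord_\lambda(a_{nn}-m).
\]
The critical values of $m$ and its values on $\Lambda_{n+1}$ form a countable set, which $a_{nn}$ a.s.\ avoids. So all zeros of $a_{nn}-m$ are simple and lie outside $\Lambda_{n+1}$. Therefore $\mult_n\le\max(1,\mult_{n+1})$ on $\Omega$, and \eqref{eq:empty} gives $\mult_1\le1$.
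\end{proof}

\begin{example}\label{ex:sharp}
Let $p=2$. For $\omega\ge2$ and $m\in\N$ put
\[
h_+(z):=e^{\omega z},\qquad h_-(z):=\sum_{k=0}^m\frac{(-\omega/z)^k}{k!},\qquad \phi:=\frac1{h_-h_+}.
\]
Since $|e^{\omega z-\omega/z}|=1$ for $|z|=1$, we can take $m$ so large that $h_-$ has no zeros in $|z|\ge1$ and $|\phi|>1/2$ on the unit circle. Let $T=(\hat\phi(i-j))$ be the Laurent matrix with symbol $\phi$. Then $\|T^{-1}\|<2$, and $T_+^{-1}$ is the product of the Toeplitz matrices with symbols $h_+$ and $h_-$, in this order. So the second row $y^\top$ of $T_+^{-1}$ is supported in $[1,m+2]$, and $y_2=1-\omega^2$. Put $v:=1/(\omega^2-1)\le1/3$.

We consider $A=T+D$, where $0$ is a possible value of $D$ and all possible values have $\|D\|<1/2$. Then $0\notin\Sigma$ and $\kappa(0)=0$. If the first $m+2$ rows of $D_+$ agree with those of $ve_2e_2^\top$, then
\begin{equation}\label{eq:bad}
y^\top A_+=(1+vy_2)\,e_2^\top=0,\qquad\text{so that}\qquad\alpha(A_+)=\beta(A_+)>0 .
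\end{equation}

{\bf a) One side is not enough.} Let $d_{ii}$ be uniformly distributed on $\{0,v\}$. For $k=i-j\ge m+2$ let $d_{ij}$ be uniformly distributed on $[0,2^{-k}/10]$, and let all other entries of $D$ be zero. Then $A_+$ is Fredholm and all distant subdiagonals have continuous distributions. Yet \eqref{eq:bad} occurs with probability at least $2^{-m-2}$.

{\bf b) The exceptional sets are needed.} Let $D$ be diagonal, with entries uniformly distributed on the disk $|z|\le2/5$. Then (H1) and (H2) hold. Pseudoergodicity does not depend on finitely many entries, so some pseudoergodic Fredholm operators over these sets satisfy \eqref{eq:bad}.

For suitable $\omega$ and $m$, the set $\Lambda$ is also nonempty with positive probability. In the limit $m\to\infty$, the entry $(T_+^{-2})_{22}$ is an entire function of $\omega$ with value $1$ at $\omega=0$. So we can arrange that $(T_+^{-2})_{22}\ne0$. Let $A'$ be $A$ with $d_{22}$ replaced by $0$, and put $\psi(\lambda):=((A'_+-\lambda)^{-1})_{22}$. As $A'\to T$ in $M$, Lemma \ref{lem:open} gives $(A'_+)^{-1}\to T_+^{-1}$ strongly. So with positive probability $|\psi(0)|>5/2$ and $\psi'(0)\ne0$. Then $-1/\psi$ maps small neighbourhoods of $0$ onto open subsets of the disk. With positive probability $d_{22}=-1/\psi(\lambda)$ for some $\lambda$ near $0$, and this $\lambda$ lies in $\Lambda$.
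\end{example}

\section{The Finite Section Method}\label{sec:FSM}
The finite section method replaces $A_+x=b$ by $A_{[1,n]}x^{(n)}=P_{[1,n]}b$. We put $\|A_{[1,n]}^{-1}\|:=\infty$ if the section is singular, and we call a sequence of sections {\sl stable} if the upper limit of these norms is finite.

\begin{theorem}\label{thm:FSM}
Assume \eqref{eq:W} and the hypotheses of Theorem \ref{thm:main}. The following are equivalent:
\begin{itemize}\itemsep0mm
\item[(a)] $0\notin\Sigma\cup\spec T_+$;
\item[(b)] $A_+$ is invertible with positive probability;
\item[(c)] $A_+$ is invertible almost surely;
\item[(d)] $\lim_{c\to\infty}\limsup_{n\to\infty}\PP(\|A_{[1,n]}^{-1}\|>c)=0$.
\end{itemize}
If they hold, then $\|x^{(n)}-A_+^{-1}b\|\to0$ in probability for every $b\in\ell^p(\N)$. Moreover, for every $\eps>0$, the sections are a.s.\ stable along a random set of cut-offs $n$ of density greater than $1-\eps$.
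\end{theorem}
\begin{proof}
Condition (a) says that $0\notin\Sigma$ and $\kappa(0)=0$. So (b) implies (a) by Lemma \ref{lem:limop}, and (a) implies (c) by Theorem \ref{thm:main}. Clearly (c) implies (b). If (d) holds, then with positive probability a subsequence of the sections is stable. In that case $A_+$ and $A_+^\top$ are bounded below, which gives (b).

Now assume (a). The reflection $B\mapsto B^\#:=(b_{1-j,1-i})$ preserves $M$ and $\PP$, and $B$ is invertible on $\ell^p$ iff $B^\#$ is invertible on $\ell^q$. The set $\spec T_+$ is determined by the symbol curve and its winding numbers. So (a), and with it (c), also holds on $\ell^q$. After reversing the order of the indices, $A_-$ is the transpose of $(A^\#)_+$. Hence $A_-$ is a.s.\ invertible on $\ell^p$. Choose a compact set $\cK\subset M$ with $\PP(\cK)>1-\eps$ such that $B_-$ is injective for all $B\in\cK$. By the ergodic theorem, $\mathcal N:=\{n\in\N:\vartheta^nA\in\cK\}$ a.s.\ has density $\PP(\cK)$.

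We claim that the sections are stable along $\mathcal N$ whenever $A_+$ is injective. If not, there are unit vectors $z^{(n)}$ with $A_{[1,n]}z^{(n)}\to0$ along a subsequence of $\mathcal N$. We may assume that $\vartheta^nA\to B\in\cK$, and that $z^{(n)}\to z$ and $(z^{(n)}_{j+n})_{j\le0}\to\tilde z$ entrywise. By \eqref{eq:W}, $A_+z=0$ and $B_-\tilde z=0$. So $z=0$ and $\tilde z=0$, which contradicts \eqref{eq:apriori}.

Thus $c_\eps:=\limsup_{n\in\mathcal N}\|A_{[1,n]}^{-1}\|$ is a.s.\ finite. Since $\PP(n\notin\mathcal N)<\eps$ for each $n$, Fatou's lemma gives
\[
\limsup_{n\to\infty}\PP(\|A_{[1,n]}^{-1}\|>c)\ \le\ \eps+\PP(c_\eps\ge c).
\]
This proves (d). Finally, with $x:=A_+^{-1}b$ we have
\[
\|x^{(n)}-P_{[1,n]}x\|\ \le\ \|A_{[1,n]}^{-1}\|\,\|A_+\|\,\|x-P_{[1,n]}x\|
\]
whenever the section is invertible. By (d), the right-hand side tends to zero in probability.
\end{proof}

\begin{remark}
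In the tridiagonal case the whole sequence of sections is stable under (a), by \cite[Theorem 3.1]{CL}. This fails in Example \ref{ex:sharp}\,b), although (a) holds there. Take $B\in M$ satisfying \eqref{eq:bad}. Then $(B^\#)_-$ has a null vector of finite support, and $B^\#$ is a.s.\ a limit operator of $A_+$. Placing this vector at the right end of $[1,n]$ for suitable $n$ shows that a.s.\ $\limsup_{n\to\infty}\|A_{[1,n]}^{-1}\|=\infty$.
\end{remark}

\end{document}
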